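\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\newcommand{\para}[1]{\paragraph{\S\;#1.}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}[2]{H(#1\,\|\,#2)}
\newcommand{\refm}{\pi^{\mathrm{ref}}}
\newcommand{\Cpl}{\mathrm{Cpl}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sinkhorn Cannot Be Accelerated in Relative Entropy:\\
The Oracle Complexity of Entropic Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

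\begin{document}
\maketitle

\begin{abstract}
After $k$ iterations, the Sinkhorn algorithm fits the marginals of a Schr\"odinger problem up to a
relative entropy of $D/k$, where $D$ is the optimal value. Since Sinkhorn is an instance of mirror
descent, one may hope that momentum improves this rate to $D/k^2$. We prove that no improvement is
possible, \emph{not even in the constant}: among all deterministic algorithms that access the kernel
through $k$ rounds of kernel--function products, the minimax error is exactly $D/k$. The lower bound
extends to randomized algorithms once the products may carry an arbitrarily small error. In total
variation, by contrast, momentum does help, and we determine by how much. Up to logarithmic factors,
accuracy $\delta$ takes $D/\delta$ rounds for $D\ge1$, and $1/\eps+1/\sqrt{\eps\delta}$ rounds for
bounded costs with regularization $\eps$, unless $\delta$ is exponentially small in $1/\eps$.
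\end{abstract}

\section{Introduction}

Entropy-regularized optimal transport (OT) and the Schr\"odinger bridge problem are standard tools
for comparing and interpolating probability measures \citep{cuturi,debortoli}. Both are usually
solved by the \emph{Sinkhorn algorithm}, which only needs to integrate functions against a reference
kernel. Its basic guarantee holds on arbitrary spaces: after $k$ iterations, the relative entropy
between the current and the target marginal is at most $D/k$, where $D$ is the optimal value
\citep{altschuler,leger}.

This is the rate of \emph{mirror descent}, of which Sinkhorn is a special case \citep{leger,aubin}.
\citet{karimi} developed this connection into a continuous-time Sinkhorn flow and a family of schemes
with general step-sizes, and they raised the prospect of acceleration through momentum. There are good
reasons to expect it. Mirror flows can be accelerated \citep{krichene}. Over-relaxed and
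Nesterov-type variants of Sinkhorn are faster near the solution \citep{thibault,lehmann,chenxu}.
Accelerated rates are also known with constants that depend on the number of atoms and the range of
the cost \citep{dvurechensky,jjst}.

The known negative results do not settle the question. Mirror descent is essentially optimal over
\emph{all} relatively smooth functions \citep{dragomir}, even for the entropy \citep{aguirre}, but
the Sinkhorn objective is a very special such function. Sharp analyses such as those of \citet{wang}
and \citet{he} concern the Sinkhorn iteration itself and not its competitors.

We answer the question by computing the complexity of the problem for algorithms that apply the kernel
and its adjoint to functions of their choice, with no restriction on anything else they compute. Our
contributions are the following:
\begin{itemize}
\item We prove that \emph{Sinkhorn is exactly minimax optimal}. For every $k$ and $D$, the smallest
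worst-case relative entropy that a deterministic algorithm can reach in $k$ rounds is $D/k$
(Theorem~\ref{thm:main}). This holds for both directions of the relative entropy and for any number
of products per round.

\item We show that the obstruction is robust. For costs of oscillation one on $n$ points, even a
constant-accuracy estimate of the transport value takes
$\Omega(\min\{\sqrt n,\,1/(\eps\log(1/\eps))\})$ products (Theorem~\ref{thm:bounded}). A rate
$O(k^{-1-a})$ with $a>0$ is impossible even with an instance-dependent constant
(Theorem~\ref{thm:single}). Randomization does not help if the products have any positive tolerance
(Theorem~\ref{thm:random}).

\item We identify what momentum \emph{can} achieve. In total variation, a momentum scheme improves
quadratically on Sinkhorn's dependence on the accuracy, on arbitrary spaces. Its rates are optimal up
to logarithms (Theorems~\ref{thm:momentum} and~\ref{thm:tvlower}).
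\end{itemize}

Our lower bounds build on two classical ideas. One is the resisting oracle, which reveals one new
direction per matrix--vector product \citep{nemirovski}; see \citet{dk} for the complexity of packing
and covering programs in such a model. The other comes from the cluster trees of \citet{kmw} in
distributed computing, where small sets of highly connected vertices are disguised as ordinary ones.

\section{Background on Entropic Optimal Transport}\label{sec:background}

\para{The Schr\"odinger problem}
Let $(\X,\mu)$ and $(\Y,\nu)$ be probability spaces. For $K:\X\times\Y\to[0,\infty)$, define the
\emph{forward} and \emph{backward products}
\[
 (Kv)(x)=\int K(x,y)v(y)\,\nu(dy),\qquad (K^*u)(y)=\int K(x,y)u(x)\,\mu(dx).
\]
We call $K$ a \emph{kernel} if $\refm:=K\cdot(\mu\otimes\nu)$ is a probability measure. Unless stated
otherwise, $K$ is bounded, and $K1$ and $K^*1$ are bounded away from zero. Write $H$ for the relative
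entropy and $\Gamma(\mu,\nu)$ for the set of couplings, and put
\[
 D(K):=\inf_{\pi\in\Gamma(\mu,\nu)}\KL{\pi}{\refm},\qquad \rho(K):=\log\frac{\sup K}{\inf K}.
\]
If $K=e^{-c/\eps}$, then $\eps D(K)$ is the entropic transport value $\mathrm{OT}_\eps(\mu,\nu)$ and
$\eps\rho(K)$ is the oscillation of the cost $c$. Testing with $\mu\otimes\nu$ gives
\begin{equation}\label{eq:Drho}
 D(K)\le-\log\inf K\le\rho(K).
\end{equation}
A bounded potential $g$ on $\Y$ determines the measure
\[
 \Cpl[g]:=e^{f\oplus g}\,\refm,\qquad f=-\log Ke^g,
\]
whose $\X$-marginal is $\mu$. It solves the Schr\"odinger problem for its own marginals, so its error
is measured by comparing its $\Y$-marginal with $\nu$.

\para{The Sinkhorn algorithm}
Starting from $f^0=0$, the algorithm computes
\[
 g^j=-\log K^*e^{f^{j-1}},\qquad f^j=-\log Ke^{g^j},\qquad \pi^j=\Cpl[g^j].
\]
The following guarantee is essentially known \citep{leger,ghosal}. We include its proof because the
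constant matters here.

\begin{proposition}\label{prop:sinkhorn}
For all $k\ge1$, we have $\KL{\pi^k_\Y}{\nu}+\KL{\nu}{\pi^k_\Y}\le D(K)/k$.
\end{proposition}

\para{The competitors}
We compare Sinkhorn with every method that has the same access to $K$.

\begin{definition}\label{def:alg}
A \emph{$(k,Q)$-algorithm} knows $\mu$ and $\nu$ and works in $k$ rounds. In each round it requests
backward products $K^*u$, and then forward products $Kv$, with at most $Q$ requests in total. The
\emph{queries} $u,v$ are bounded measurable functions that may depend arbitrarily on all previous
answers. The output is $\pi=\Cpl[g]$, where $e^g$ is one of the forward queries.
\end{definition}

The last requirement only reflects that $Ke^g$ is needed to form $\Cpl[g]$. Sinkhorn is a
$(k,2k)$-algorithm. The definition also covers the $\gamma$-Sinkhorn schemes of \citet{karimi},
over-relaxation, Nesterov and Anderson acceleration of the potentials, and quasi-Newton and
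Newton--Krylov methods. Any sequence of $N$ products, in any order, fits into $\lfloor N/2\rfloor+1$
rounds. Methods that work with the individual entries of $K$, such as that of \citet{cohen}, lie
outside the model.

Our lower bounds use the simplest marginals. We say \emph{on the interval} if $\mu=\nu$ is Lebesgue
measure on $[0,1)$, and \emph{on $n$ points} if $\mu=\nu$ is uniform on $\{1,\dots,n\}$. The second
case is doubly stochastic matrix scaling.

\section{Minimax Optimality of Sinkhorn}\label{sec:main}

We state the main result in Section~\ref{sec:exact}, present the two ingredients of its proof in
Sections~\ref{sec:hiding} and~\ref{sec:hubs}, and draw further consequences in
Section~\ref{sec:robust}. The proofs are in Appendix~\ref{app:main}.

\subsection{The Exact Minimax Rate}\label{sec:exact}

\begin{theorem}\label{thm:main}
Let $k\ge1$, $Q\ge2k$ and $D>0$. Let $\mathrm{err}(\pi)$ denote $\KL{\pi_\Y}{\nu}$, or
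$\KL{\nu}{\pi_\Y}$, or their sum. On the interval,
\[
 \inf_{\substack{\text{deterministic}\\(k,Q)\text{-algorithms}}}\ \
 \sup_{K:\,D(K)\le D}\ \mathrm{err}(\pi)\;=\;\frac Dk ,
\]
and the infimum is attained by the Sinkhorn algorithm. On $n$ points, the same minimax value tends to
$D/k$ as $n\to\infty$.
\end{theorem}

The competitor may be tuned to $k$ and $D$, keep its whole history, and use many products per round.
None of this improves on Sinkhorn, which has no parameters and uses two products per round. In
particular, whatever rate an accelerated Sinkhorn flow has in continuous time, no discretization
within Definition~\ref{def:alg} can guarantee more than $D/k$.

\subsection{Hiding a Finite Problem}\label{sec:hiding}

Classical resisting oracles hide a hard matrix by rotating it, but a rotation would destroy the
positivity of $K$. Instead, we blow up each row and column of a small matrix into a \emph{class} of
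points, and hide which point belongs to which class.

Let $p,q$ be positive probability vectors, each with at least $k+1$ entries. Let $M$ be a positive
kernel on these two finite spaces, so that $(Mv)_i=\sum_jM_{ij}q_jv_j$ and
$(M^*u)_j=\sum_iM_{ij}p_iu_i$. On either side, let $E_j$ be the space of vectors that are constant on
the indices greater than $j$.

\begin{definition}
The kernel $M$ is a \emph{$k$-chain} if $M^*E_{j-1}\subseteq E_{j-1}$ and $ME_{j-1}\subseteq E_j$ for
$j=1,\dots,k$. A \emph{lift} of $M$ is a kernel
\[
 K(x,y)=\sum_{i,j}\chi_i(x)\,M_{ij}\,\chi'_j(y),
\]
where $(\chi_i)$ and $(\chi'_j)$ are nonnegative partitions of unity with $\int\chi_i\,d\mu=p_i$ and
$\int\chi_j'\,d\nu=q_j$. A point $x$ is \emph{pure of class $i$} if $\chi_i(x)=1$. The \emph{class
averages} of a function $u$ are $\bar u_i=p_i^{-1}\int u\chi_i\,d\mu$. The same terms apply on $\Y$.
\end{definition}

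In a chain, each round exposes one new class on each side. The next lemma shows that no choice of
queries does better.

\begin{lemma}\label{lem:hiding}
Let $M$ be a $k$-chain with at most $\ell+1$ classes on each side. For every deterministic
$(k,Q)$-algorithm there is a lift of $M$ on which the class averages of every query lie in $E_{k-1}$.
On the interval, all points are pure. On $n$ points, all but at most $\ell(Q+1)$ points on each side
are pure.
\end{lemma}

\subsection{A Chain of Hubs}\label{sec:hubs}

Our hard chain has $k$ small classes on each side, the \emph{hubs}, and one large class, the
\emph{bulk}. The bulk of $\X$ must send most of its mass to the bulk of $\Y$, but the kernel draws it
to the hubs of $\Y$. A good potential therefore has to penalize \emph{every} hub. Yet each hub looks
exactly like the bulk until the preceding hub on the other side has been found.

Fix $\alpha,\beta\in(0,\frac12]$. Set $p_j=\alpha(1-\alpha)^{j-1}$ for $j\le k$ and
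$p_{k+1}=(1-\alpha)^k$. Define
\[
 a_j=\frac{\one_{\{j\}}}{p_j},\qquad A_j=\frac{\one_{\{j+1,\dots,k+1\}}}{(1-\alpha)^j},\qquad
 \varphi_j=a_j-A_j\qquad(1\le j\le k),
\]
and $A_0=1$. Define $q,b_j,B_j$ and $\psi_j=b_j-B_j$ in the same way with $\beta$ in place of
$\alpha$, and put $b_0=0$ and $\psi_0=-1$. Take the weights
\begin{equation}\label{eq:weights}
 w_0=1,\qquad w_{2j-1}=\tfrac{\beta}{4}\,w_{2j-2},\qquad w_{2j}=\tfrac{\alpha}{4}\,w_{2j-1}
 \qquad(1\le j\le k),
\end{equation}
and let $s_j=(1-\alpha)w_{2j-2}-w_{2j-1}$ and $t_j=(1-\beta)w_{2j-1}-w_{2j}$. The \emph{hub chain} is
\begin{equation}\label{eq:hub}
 M=1-\sum_{j=1}^k\varphi_j\otimes\bigl(s_j\psi_{j-1}+t_j\psi_j\bigr).
\end{equation}

\begin{lemma}\label{lem:hub}
The matrix $M$ is a $k$-chain, all its entries are at least $w_{2k}$, and
\begin{equation}\label{eq:lastrow}
 p_{k+1}M_{k+1,k+1}\,q_{k+1}=w_{2k},\qquad
 \frac{M_{k+1,k+1}\,q_{k+1}}{M_{k+1,k}\,q_k+M_{k+1,k+1}\,q_{k+1}}\le\frac\alpha4 .
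\end{equation}
This remains true if the last weight $w_{2k}$ is replaced by any smaller positive number.
\end{lemma}

Together, the two lemmas show that every algorithm misplaces almost all of the mass.

\begin{proposition}\label{prop:failure}
Let $\sigma=0$ on the interval and $\sigma=k(Q+1)/n$ on $n$ points. For every deterministic
$(k,Q)$-algorithm there are a lift $K$ of the hub chain and a set $T\subseteq\Y$ such that
\[
 D(K)\le k\log\frac{16}{\alpha\beta},\qquad \nu(T)\ge1-k\beta-\sigma,\qquad
 \pi_\Y(T)\le(k+1)\alpha+\sigma .
\]
\end{proposition}

If $\beta\to0$ much faster than $\alpha\to0$, then $D(K)$ is at most about $k\log(1/\beta)$, while
$\KL{\pi_\Y}{\nu}$ is at least about $\log(1/\beta)$. This gives the exact ratio $1/k$. To reach a
prescribed $D$, we place the instance on a block of suitable mass.

\begin{remark*}
The set $T$ is the same for all potentials $g$ such that $e^g$ was queried. Hence
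Theorem~\ref{thm:main} also covers algorithms that output an average of their couplings, as ergodic
and accelerated mirror descent do.
\end{remark*}

\subsection{Robustness of the Lower Bound}\label{sec:robust}

\para{Bounded costs on finitely many points}
The obstruction does not need infinite dimension or zeros in the kernel. It also does not depend on
the form of the output. Put
\[
 \rho_k:=2(k+1)\log\bigl(32(k+1)\bigr).
\]

\begin{theorem}\label{thm:bounded}
Consider a deterministic $(k,Q)$-algorithm on the interval, or on $n\ge8k(Q+1)$ points.
\begin{enumerate}
\item[(a)] There is a kernel with $\rho(K)\le\rho_k$ for which $\|\pi_\Y-\nu\|_1\ge1$.
\item[(b)] If $\rho\ge6\rho_k$, there are kernels $K,K'$ with $\rho(K),\rho(K')\le\rho$ that give the
algorithm identical answers and satisfy $D(K')-D(K)\ge\rho/4$.
\end{enumerate}
\end{theorem}

Take $\rho=1/\eps$. For costs of oscillation at most one, estimating $\mathrm{OT}_\eps$ with error
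below $1/8$ then requires $\Omega(\min\{\sqrt n,\,1/(\eps\log(1/\eps))\})$ products. The familiar
slowdown at small regularization is thus shared by every deterministic method in the model.

\para{Asymptotic rates}
The hard kernel in Theorem~\ref{thm:main} depends on $k$, which seems to leave room for a rate
$C(K)/k^2$ on each fixed instance. The next result excludes this. Here kernels may be unbounded, and
queries need only be bounded on compact subsets of $[0,1)$.

\begin{theorem}\label{thm:single}
Consider a deterministic algorithm on the interval that runs forever, makes at most $Q_k<\infty$
queries in round $k$, and outputs $\pi^k$ after that round. For every positive sequence $\omega_k\to0$
there is a single kernel with $D(K)\le1$ such that $\KL{\pi^k_\Y}{\nu}\ge\omega_k/k$ for infinitely
many $k$.
\end{theorem}

Sinkhorn is again optimal. Its errors are nonincreasing and summable whenever $D(K)<\infty$, and
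therefore $o(1/k)$ \citep{ghosal}.

\para{Randomized algorithms}
Call an oracle \emph{$\eta$-accurate} if its answer to each query $u$ is within $\eta\|u\|_\infty$ of
the true product in the supremum norm.

\begin{theorem}\label{thm:random}
Fix $k,Q,D$ and $\mathrm{err}$ as in Theorem~\ref{thm:main}, and let $\eta,\zeta\in(0,1)$. There is an
$n$ with the following property. For every randomized $(k,Q)$-algorithm on $n$ points, there are a
kernel with $D(K)\le D$ and an $\eta$-accurate oracle for it such that
$\mathrm{err}(\pi)\ge(1-\zeta)D/k$ with probability at least $1-\zeta$.
\end{theorem}

\para{Annealing and quadratic costs}
Appendix~\ref{app:variants} gives two further variants. On the interval, Theorem~\ref{thm:main}
remains true if the algorithm may change $\eps$ between products. Moreover, one fixed instance with
the \emph{quadratic} cost defeats all schemes that combine earlier answers pointwise.

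\section{Extension to Total Variation}\label{sec:tv}

In total variation, the standard guarantees for Sinkhorn are $O(D/\delta^2)$ and $O(\rho/\delta)$
iterations for accuracy $\delta$ \citep{altschuler,dvurechensky}. These bounds are governed by a small
imbalance spread over a large mass. The hub chain instead puts a large imbalance on a small mass. We
show that momentum removes the first obstacle, and we find the resulting complexity. The proofs are in
Appendix~\ref{app:tv}.

\subsection{Sinkhorn with Momentum}

Fix a radius $r\ge1$ and a parameter $0<\theta\le1/(24r)$, and let $[\,\cdot\,]_r$ denote clipping to
$[-r,r]$. Starting from $g^0=0$ and $z^0=-r$, iterate
\begin{equation}\label{eq:momentum}\tag{Sink$_{\mathrm{mom}}$}
\begin{aligned}
 \tilde g^j&=(1-\theta)g^j+\theta z^j,\\
 z^{j+1}&=\Bigl[(1-\theta)z^j-\frac1{12\theta}\Bigl(\frac{d\,\Cpl[\tilde g^j]_\Y}{d\nu}-1\Bigr)\Bigr]_r,\\
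 g^{j+1}&=(1-\theta)g^j+\theta z^{j+1}.
\end{aligned}
\end{equation}
An iteration costs one forward and one backward product, so $N$ iterations and the output fit into
$N+1$ rounds.

\begin{theorem}\label{thm:momentum}
On arbitrary probability spaces, let $N=\lceil4\theta^{-1}\log(1/\theta)\rceil$ and $\pi=\Cpl[g^N]$.
\begin{enumerate}
\item[(a)] If $r=1/(24\theta)$, then $\|\pi_\Y-\nu\|_1\le48\,\theta\,(D(K)+1)$.
\item[(b)] If $r\ge\rho(K)$, then $\|\pi_\Y-\nu\|_1\le72\,\theta^2r$.
\end{enumerate}
\end{theorem}

The scheme is the accelerated projected gradient method \citep{tseng} in $L^2(\nu)$. The dual
objective is not uniformly smooth in this space. However, at the points where its curvature is large,
$z^j$ already sits at $-r$ and does not move. Pairing a box constraint with special treatment of large
gradients goes back to \citet{azo}. Related accelerated guarantees for finite matrices appear in
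\citet{azlow} and \citet{jjst}. The role of Theorem~\ref{thm:momentum} is to supply dimension-free
upper bounds within our model.

\subsection{Matching Lower Bounds}

\begin{theorem}\label{thm:tvlower}
Consider a deterministic $(k,Q)$-algorithm on the interval.
\begin{enumerate}
\item[(a)] For every $D>0$, some kernel with $D(K)\le D$ forces $\|\pi_\Y-\nu\|_1\ge\min\{1,D/\rho_k\}$.
\item[(b)] If $\rho\ge2560$ and $\rho/8\le k\le e^{\rho/8}$, some kernel with $\rho(K)\le\rho$ forces
$\|\pi_\Y-\nu\|_1\ge\rho/(320k^2)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:complexity}
On the interval, consider the least number of rounds in which a deterministic algorithm can guarantee
$\|\pi_\Y-\nu\|_1<\delta$. Up to constants and logarithmic factors, it equals
\begin{enumerate}
\item[(a)] $D/\delta$ over the kernels with $D(K)\le D$, for $D\ge1$ and $0<\delta\le1$;
\item[(b)] $\rho+\sqrt{\rho/\delta}$ over the kernels with $\rho(K)\le\rho$, for $\rho\ge2560$ and
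$e^{-\rho/8}\le\delta\le1$.
\end{enumerate}
\end{corollary}

\section{Conclusions and future work}

Whether momentum accelerates Sinkhorn depends on how the error is measured. For the relative entropy
guarantee that comes from mirror descent, Sinkhorn is already the best possible algorithm, including
the constant. In total variation, momentum gives a quadratic gain, and this is the limit up to
logarithms. Two questions remain. The first is to close the logarithmic gaps in
Corollary~\ref{cor:complexity}. The second concerns randomized algorithms with \emph{exact} products.
Our instances do not handle them, since an exact random row of the matrix reveals the hubs.

\appendix
\numberwithin{equation}{section}

\section{Background}\label{app:background}

We use three standard facts.

\para{Splitting}
Let $h_1,\dots,h_d$ be integrable and $t\in[0,1]$. There is a function $\xi$ with values in $[0,1]$
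such that
\begin{equation}\label{eq:split}
 \int\xi h_l\,d\mu=t\int h_l\,d\mu\qquad(l=1,\dots,d),
\end{equation}
and which is almost an indicator in the following sense. On the interval, $\xi$ can be taken
$\{0,1\}$-valued; this is Lyapunov's convexity theorem. On $n$ points, the solutions form a polytope
that contains the constant $t$, and a vertex of this polytope has at most $d$ coordinates outside
$\{0,1\}$.

\para{Data processing}
Relative entropy does not increase under measurable maps. In particular, for probability measures
$P,P'$ and any event $C$,
\begin{equation}\label{eq:binary}
 \KL{P}{P'}\ge P(C)\log\frac1{P'(C)}-\log2 .
\end{equation}

\para{Sampling without replacement}
If $C$ is a uniformly random subset of given size of a finite set $V$, then
\begin{equation}\label{eq:sampling}
 \mathbb E\sum_{y\in C}h(y)=\frac{|C|}{|V|}\sum_{y\in V}h(y),\qquad
 \mathrm{Var}\Bigl(\sum_{y\in C}h(y)\Bigr)\le\sum_{y\in V}h(y)^2 .
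\end{equation}

\section{Proofs of Sections~\ref{sec:background} and~\ref{sec:main}}\label{app:main}

\subsection{The Guarantee for Sinkhorn}

\begin{proof}[Proof of Proposition~\ref{prop:sinkhorn}]
Let $\pi^{j-1/2}=e^{f^{j-1}\oplus g^j}\refm$, whose $\Y$-marginal is $\nu$. For $j\ge1$, put
$c_j=\KL{\mu}{\pi^{j-1/2}_\X}$ and $d_j=\KL{\nu}{\pi^j_\Y}$. Each half-step multiplies the current
measure by the ratio of the target marginal to the current one. So for $\pi\in\Gamma(\mu,\nu)$ with
$\KL\pi\refm<\infty$, we have $\KL{\pi}{\pi^{1/2}}\le\KL\pi\refm$ and
\[
 \KL{\pi}{\pi^{j-1/2}}-\KL{\pi}{\pi^j}=c_j,\qquad \KL{\pi}{\pi^{j}}-\KL{\pi}{\pi^{j+1/2}}=d_j .
\]
Hence $\sum_{j\le k}(c_j+d_j)\le D(K)$. By data processing,
\begin{align*}
 c_j&=\KL{\pi^j}{\pi^{j-1/2}}\ge\KL{\pi^j_\Y}{\nu}=\KL{\pi^j}{\pi^{j+1/2}}\ge c_{j+1},\\
 d_j&=\KL{\pi^{j+1/2}}{\pi^j}\ge\KL{\pi^{j+1/2}_\X}{\mu}=\KL{\pi^{j+1/2}}{\pi^{j+1}}\ge d_{j+1}.
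\end{align*}
Thus $c_j+d_j\ge\KL{\pi^k_\Y}{\nu}+\KL{\nu}{\pi_\Y^k}$ for each $j\le k$.
\end{proof}

\subsection{Results about Chains}

\begin{proof}[Proof of Lemma~\ref{lem:hiding}]
For any lift,
\begin{equation}\label{eq:answers}
 K^*u=\sum_j(M^*\bar u)_j\,\chi'_j,\qquad Kv=\sum_i(M\bar v)_i\,\chi_i .
\end{equation}
We build the lift while the algorithm runs. We fix $\chi_j$ after the backward queries of round $j$,
and $\chi_j'$ after its forward queries. The classes of index greater than $k$ are fixed in increasing
order at the end.

\emph{Choice of the classes.} Let $R_j=1-\sum_{i<j}\chi_i$. Apply \eqref{eq:split} with
$t=p_j/\sum_{i\ge j}p_i$ to the function $R_j$ and to the functions $R_ju$, where $u$ ranges over the
backward queries made so far. Set $\chi_j=\xi R_j$. The last class takes the remainder. Inductively,
$\int\chi_j\,d\mu=p_j$, and every query made so far has the same average under each of the three
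weights $R_j$, $\chi_j$ and $R_{j+1}$. The $\chi'_j$ are chosen in the same way, using the forward
queries.

It follows that a backward query $u$ of round $j$ will have
$\bar u_i=\int uR_j\,d\mu/\int R_j\,d\mu$ for all $i\ge j$. So $\bar u\in E_{j-1}$, and $\bar u$ is
known at the time of the query. The same holds for a forward query $v$ of round $j$.

\emph{The answers.} For a backward query of round $j$, we have $M^*\bar u\in E_{j-1}$. Then
\eqref{eq:answers} involves only $\chi'_1,\dots,\chi'_{j-1}$ and the sum of the remaining $\chi_l'$,
all of which are known. For a forward query, we have $M\bar v\in E_j$, and \eqref{eq:answers} involves
only $\chi_1,\dots,\chi_j$ and the sum of the remaining $\chi_i$, which are also known. Hence every
query can be answered immediately, and the answer is exact for the final lift. Since the algorithm is
deterministic, this is its run on that lift.

Finally, a point is pure unless one of the at most $\ell$ functions $\xi$ on its side is fractional
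there. Each $\xi$ solves at most $Q+1$ equations, which gives the stated count.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hub}]
For $j\ge1$, the vector $\varphi_j$ lies in $E_j$, vanishes on the indices below $j$, and has mean
zero. It is therefore orthogonal to $E_{j-1}$ in $L^2(p)$. The same holds for $\psi_j$ in $L^2(q)$. By
\eqref{eq:hub}, $M$ has total mass one, and for $u,v\in E_{j-1}$,
\[
 M^*u\in\mathrm{span}(1,\psi_1,\dots,\psi_{j-1})\subseteq E_{j-1},\qquad
 Mv\in\mathrm{span}(1,\varphi_1,\dots,\varphi_j)\subseteq E_j .
\]

It remains to study the entries. From $A_{j-1}=\alpha a_j+(1-\alpha)A_j$ and
$B_{j-1}=\beta b_j+(1-\beta)B_j$, we get
\begin{align*}
 w_{2j-2}A_{j-1}\otimes B_{j-1}-s_j\varphi_j\otimes\psi_{j-1}
 &=w_{2j-1}A_j\otimes B_{j-1}+(w_{2j-2}-w_{2j-1})\,a_j\otimes B_{j-1}-s_j\varphi_j\otimes b_{j-1},\\
 w_{2j-1}A_j\otimes B_{j-1}-t_j\varphi_j\otimes\psi_j
 &=w_{2j}A_j\otimes B_j+(w_{2j-1}-w_{2j})\,A_j\otimes b_j-t_j\,a_j\otimes\psi_j .
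\end{align*}
We sum these identities over $j$, using $w_0A_0\otimes B_0=1$ and $b_0=0$. This yields
\begin{equation}\label{eq:positive}
 M=w_{2k}A_k\otimes B_k+\sum_{j=1}^ka_j\otimes V_j+\sum_{j=1}^kU_j\otimes b_j,
\end{equation}
where
\[
 V_j=(w_{2j-2}-w_{2j-1})B_{j-1}-t_j\psi_j,\qquad U_j=(w_{2j-1}-w_{2j})A_j-s_{j+1}\varphi_{j+1},
\]
and the last term of $U_k$ is absent.

Now $0\le t_j\le w_{2j-1}$ and $\psi_j\le b_j\le B_{j-1}/\beta$. Likewise, $0\le s_{j+1}\le w_{2j}$
and $\varphi_{j+1}\le A_j/\alpha$. By \eqref{eq:weights},
\[
 V_j\ge\tfrac12w_{2j-2}B_{j-1},\qquad U_j\ge\tfrac12w_{2j-1}A_j .
\]
The supports of $A_k\otimes B_k$, of the $a_j\otimes B_{j-1}$ and of the $A_j\otimes b_j$ partition
the set of entries, and each of these matrices is at least one on its support. Hence $M\ge w_{2k}$.
Finally, \eqref{eq:positive} gives
\[
 p_{k+1}M_{k+1,k+1}q_{k+1}=w_{2k},\qquad p_{k+1}M_{k+1,k}q_k=w_{2k-1}-w_{2k},
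\]
which proves \eqref{eq:lastrow}. About $w_{2k}$ we only used $0<w_{2k}\le\alpha w_{2k-1}/4$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:failure}]
Take the lift $K$ from Lemma~\ref{lem:hiding}, with $\ell=k$. Its values are convex combinations of
entries of $M$, so $K\ge w_{2k}=(\alpha\beta/16)^k$. The bound on $D(K)$ follows from \eqref{eq:Drho}.

Let $S\subseteq\X$ and $T\subseteq\Y$ be the sets of pure points of class $k+1$. Then
\[
 \mu(S)\ge(1-\alpha)^k-\sigma\ge1-k\alpha-\sigma,\qquad \nu(T)\ge1-k\beta-\sigma .
\]
Let $G$ be the vector of class averages of $e^g$. As $G\in E_{k-1}$, we have $G_k=G_{k+1}>0$. For
$x\in S$, \eqref{eq:lastrow} then gives
\[
 \pi(T\mid x)\le\frac{M_{k+1,k+1}\,q_{k+1}G_{k+1}}{\sum_jM_{k+1,j}\,q_jG_j}\le\frac\alpha4 .
\]
Therefore $\pi_\Y(T)\le\mu(\X\setminus S)+\alpha/4\le(k+1)\alpha+\sigma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:mainproof}

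The upper bound is Proposition~\ref{prop:sinkhorn}. We prove the lower bound in two steps.

\para{The ratio $1/k$}
Write $\Delta=k\log(16/(\alpha\beta))$. For small $\alpha,\beta,\sigma$,
Proposition~\ref{prop:failure} and \eqref{eq:binary} give
\begin{equation}\label{eq:both}
\begin{aligned}
 \KL{\pi_\Y}{\nu}&\ge\bigl(1-(k+1)\alpha-\sigma\bigr)\log\frac1{k\beta+\sigma}-\log2,\\
 \KL{\nu}{\pi_\Y}&\ge(1-k\beta-\sigma)\log\frac1{(k+1)\alpha+\sigma}-\log2 .
\end{aligned}
\end{equation}
Take $\sigma=0$, $\alpha=1/t$ and $\beta=2^{-t}$, and let the integer $t$ tend to infinity. Then
$\Delta\sim kt\log2$, and the first bound is asymptotic to $t\log2$. Exchanging the values of $\alpha$
and $\beta$ does the same for the second bound. So for each $\zeta\in(0,1)$ we can fix rational
$\alpha,\beta$ such that $\Delta>D$ and the relevant bound in \eqref{eq:both} exceeds
$(1-\zeta)\Delta/k$. By continuity, this remains true for all sufficiently small $\sigma$.

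\para{Dilution}
Let $\X'\subset\X$ and $\Y'\subset\Y$ be initial segments of mass $m\in(0,1)$. Let $K'$ be a kernel on
$\X'\times\Y'$ with respect to the normalized restrictions of $\mu$ and $\nu$. Define
\[
 K=K'/m\ \text{ on }\X'\times\Y',\qquad
 K=1/(1-m)\ \text{ on }(\X\setminus\X')\times(\Y\setminus\Y'),\qquad K=0\ \text{ elsewhere}.
\]
Using the product coupling on the second block shows that $D(K)\le mD(K')$. A product with $K$ can be
computed from one product with $K'$. Hence a $(k,Q)$-algorithm for $K$ induces one for $K'$, whose
potential is the restriction of $g$. On the first block, the output for $K$ is $m$ times the output
for $K'$, and no mass moves between the blocks. So the error for $K$ is at least $m$ times the error
for $K'$, in either relative entropy and in total variation.

On the interval, take $m=D/\Delta$ and let $K'$ be the hard kernel for the induced algorithm. Then
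$D(K)\le D$ and $\mathrm{err}(\pi)\ge(1-\zeta)D/k$. On $n$ points, take
$m=\lfloor nD/\Delta\rfloor/n$. Then $m\to D/\Delta$ and $\sigma=k(Q+1)/(mn)\to0$, so the same bound
holds in the limit, uniformly over algorithms. Letting $\zeta\to0$ completes the proof. \qed

\subsection{Results about Robustness}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
Take $\alpha=\beta=1/(8(k+1))$, so that $w_{2k}=(32(k+1))^{-2k}$. Every class has mass at least
$\alpha/2$. Since $M$ has total mass one, $M\le4/\alpha^2\le(32(k+1))^2$. The kernel of
Proposition~\ref{prop:failure} thus has $\rho(K)\le\rho_k$. As $\sigma\le1/8$, we get $\nu(T)\ge3/4$
and $\pi_\Y(T)\le1/4$, which proves (a).

For (b), replace the last weight by $w'=w_{2k}e^{-(\rho-\rho_k)}$. Call the new matrix $M'$, and lift
it to $K'$ with the same classes as $K$. The bounds $w'\le M'\le4/\alpha^2$ give $\rho(K')\le\rho$.
The difference $M'-M$ is a multiple of $\varphi_k\otimes\psi_k$, which annihilates $E_{k-1}$ on both
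sides. By \eqref{eq:answers}, $K$ and $K'$ give identical answers.

Let $S,T$ be as in the proof of Proposition~\ref{prop:failure}. Both have mass at least $3/4$, so
every coupling gives $S\times T$ mass at least $1/2$. The reference measure of $K'$ gives it mass at
most $w'$, by \eqref{eq:lastrow}. Using \eqref{eq:binary} and $w_{2k}\le1/4$,
\[
 D(K')\ge\tfrac12\log(1/w')-\log2\ge\tfrac12(\rho-\rho_k)\ge\tfrac5{12}\rho .
\]
On the other hand, $D(K)\le\rho_k\le\rho/6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Choose $k_1<k_2<\cdots$ with $\omega_{k_i}\le2^{-i-1}$. For each $i$, take a hub chain of length $k_i$
such that its quantity $\Delta_i$ from Appendix~\ref{app:mainproof} exceeds one and the first bound in
\eqref{eq:both} is at least $\Delta_i/(2k_i)$. Put $m_i=2^{-i}/\Delta_i$ and
$m_0=1-\sum_{i\ge1}m_i>0$. Divide $[0,1)$ into consecutive intervals of lengths $m_0,m_1,\dots$.

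Let $K$ be block diagonal. It equals $1/m_0$ on block $0$, and $1/m_i$ times a lift of the $i$th chain
on block $i$. The construction in Lemma~\ref{lem:hiding} answers each query as it arrives, so we can
run it in all blocks simultaneously. After round $k_i$, block $i$ is completely fixed, and later
queries are answered truthfully there. As in the dilution step,
$D(K)\le\sum_{i\ge1}m_i\Delta_i=1$ and
\[
 \KL{\pi_\Y^{k_i}}{\nu}\ge\frac{m_i\Delta_i}{2k_i}\ge\frac{\omega_{k_i}}{k_i}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Fix a hub chain with rational $\alpha,\beta$, and let $n\to\infty$ through values for which all $np_i$
and $nq_j$ are integers. Partition $\X$ and $\Y$ independently and uniformly at random into classes of
these sizes, and let $K$ be the resulting lift. Fix the random seed of the algorithm. All $o(1)$ terms
below are uniform over algorithms and seeds.

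\emph{The oracle.} For a query in round $j$, define the \emph{ideal answer} by \eqref{eq:answers},
after replacing the averages on the classes of index at least $j$ by the average on their union. The
oracle returns the ideal answer if it is $\eta$-accurate, and the true product otherwise.

Consider the run in which all answers are ideal. As in Lemma~\ref{lem:hiding}, the backward queries of
round $j$ depend only on the classes of index below $j$. The forward queries depend in addition on
class $j$ of $\X$. Conditionally on these classes, the remaining classes on the side of the query form
a uniformly random partition. By \eqref{eq:sampling} and Chebyshev's inequality, with probability
$1-o(1)$ each replacement changes an average by at most $n^{-1/4}$ times the supremum norm of the
query. For large $n$, all ideal answers are then $\eta$-accurate, and the actual run is the ideal one.

\emph{The output.} Let $C$ and $C'$ be the classes $k$ and $k+1$ of $\Y$, and let $V=C\cup C'$. In the
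ideal run, $g$ does not depend on how $V$ is split. Define the probability vector
$\lambda(y)=e^{g(y)}/\sum_{y'\in V}e^{g(y')}$ on $V$, and the set
$W=\{y\in V:\lambda(y)\le n^{-1/2}\}$. Then $|V\setminus W|\le\sqrt n$ and
$\sum_{W}\lambda^2\le n^{-1/2}$. By \eqref{eq:sampling}, with probability $1-o(1)$,
\[
 \lambda(C\cap W)=\beta\lambda(W)+o(1),\qquad \lambda(C'\cap W)=(1-\beta)\lambda(W)+o(1).
\]
Let $T=C'\cap W$. For $x$ of class $k+1$,
\[
 \pi(T\mid x)\le\frac{M_{k+1,k+1}\,\lambda(C'\cap W)}{M_{k+1,k}\,\lambda(C)+M_{k+1,k+1}\,\lambda(C')} .
\]
Since $q_k/q_{k+1}=\beta/(1-\beta)$, \eqref{eq:lastrow} shows that the numerator is at most $\alpha/4$
times the denominator, plus $o(1)$. The denominator is at least $w_{2k}$, so
$\pi(T\mid x)\le\alpha/4+o(1)$.

Thus the conclusion of Proposition~\ref{prop:failure} holds with $\sigma=o(1)$ and with probability
$1-o(1)$. Averaging over the seed, one fixed pair of partitions achieves this for the randomized
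algorithm. We conclude as in Appendix~\ref{app:mainproof}, with $\zeta/2$ in place of $\zeta$ and a
rational $m\le D/\Delta$ close to $D/\Delta$. Dilution preserves the accuracy of the oracle.
\end{proof}

\subsection{Annealing and Quadratic Costs}\label{app:variants}

\para{Two-valued kernels}
On the interval, choose $\alpha,\beta$ and $m\le D/\Delta$ rational in the proof of
Theorem~\ref{thm:main}. Count the second block as one more class on each side. Then $K$ takes a
rational value $K_{ij}$ on each pair of classes. Let $\kappa=\max K_{ij}$, and choose $N$ such that
every $NK_{ij}/\kappa$ is an integer. After the run, use \eqref{eq:split} to divide every class into
$N$ parts of equal mass, on which each query keeps its class average. On part $l$ of class $i$ and
part $l'$ of class $j$, put
\[
 \tilde K=\kappa\ \text{ if }\ (l+l')\bmod N<NK_{ij}/\kappa,\qquad \tilde K=0\ \text{ otherwise}.
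\]
Replacing $K$ by $\tilde K$ changes neither the answers nor the mass that the output puts on any pair
of classes. The coupling that we used to bound $D(K)$ has constant density on each pair of classes.
Multiplying it by $\tilde K/K$ gives a coupling with the same relative entropy to the new reference.
So the lower bound holds for $\tilde K$.

Every entrywise function of $\tilde K$ is an affine function of $\tilde K$, and $\kappa$ does not
depend on the algorithm. Products with such functions can therefore be simulated. In particular,
access to other values of $\eps$ gives no additional information.

\para{One quadratic instance for all pointwise schemes}
Suppose that each query is a pointwise function of the earlier answers on the same side. The function
itself may be random and may depend on the whole history, for instance through a line search. Run such
a scheme directly on the hub chain of Theorem~\ref{thm:bounded}, with marginals $p$ and $q$. By
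induction, its queries in round $j$ lie in $E_{j-1}$. No adversary is needed, and the proof of
Proposition~\ref{prop:failure} gives $\|\pi_\Y-\nu\|_1\ge1$.

This chain is a Gaussian kernel. Let $L=\log(16/\alpha^2)$. Exactly one term of \eqref{eq:positive}
contributes to each entry, and it gives $\log M_{ij}=-L\min(i,j)+Z_{ij}$ with $|Z_{ij}|=O(L)$. Thus
$\log M_{ij}=\ip{x_i}{y_j}$ for the vectors
\[
 x_i=\bigl(-\sqrt L\,\one_{\{1,\dots,i\}},\ Z_{i\cdot}/\sqrt L\bigr),\qquad
 y_j=\bigl(\sqrt L\,\one_{\{1,\dots,j\}},\ \sqrt L\,\one_{\{j\}}\bigr),
\]
whose squared norms are $O(kL)$. Add one coordinate for the $x_i$ and another for the $y_j$, so that
all squared norms equal a common value $1/\eps=O(k\log(k+1))$. After rescaling the points to the unit
sphere, $M_{ij}\propto\exp(-|x_i-y_j|^2/(2\eps))$.

\section{Proofs of Section~\ref{sec:tv}}\label{app:tv}

\subsection{Guarantees for the Momentum Scheme}

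\begin{proof}[Proof of Theorem~\ref{thm:momentum}]
We may assume that $D:=D(K)$ is finite. Inner products and unmarked norms are those of $L^2(\nu)$. For
bounded $g$, define
\[
 J(g)=\int\log\frac{Ke^g}{K1}\,d\mu-\int g\,d\nu,\qquad s_g=\frac{d\,\Cpl[g]_\Y}{d\nu}.
\]
Every $\pi'\in\Gamma(\mu,\nu)$ satisfies $\KL{\pi'}{\Cpl[g]}=\KL{\pi'}{\refm}+\int\log K1\,d\mu+J(g)$,
and $\int\log K1\,d\mu\le0$. Hence $J\ge-D$, while $J(0)=0$. Next,
\[
 J(g+h)-J(g)=\int\log\mathbb E_{\Cpl[g]}\bigl[e^h\mid x\bigr]\,\mu(dx)-\int h\,d\nu .
\]
We bound this from below by Jensen's inequality, and from above by $\log t\le t-1$ and
$e^h\le1+h+h^2$. This gives
\begin{equation}\label{eq:major}
 0\le J(g+h)-J(g)-\ip{s_g-1}{h}\le\int s_g\,h^2\,d\nu,
\end{equation}
where the lower bound holds for all bounded $h$ and the upper bound for $|h|\le1$.

\emph{Step 1: points of large curvature do not move.} Write $s^j=s_{\tilde g^j}$. All iterates lie in
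the box $\mathcal B=\{g:|g|\le r\}$. Therefore $|\tilde g^{j+1}-\tilde g^j|\le4\theta r\le1/6$, and
$s^{j+1}\le e^{1/3}s^j\le\frac32s^j$. Since $1/(12\theta)\ge2r$, we have $z^{j+1}=-r$ wherever
$s^j\ge2$. Together with $z^0=-r$, this shows that $z^j=z^{j+1}=-r$ wherever $s^j>3$.

Let $\ell_j(u)=J(\tilde g^j)+\ip{s^j-1}{u-\tilde g^j}$, so that $\ell_j\le J$. As
$g^{j+1}-\tilde g^j=\theta(z^{j+1}-z^j)$, \eqref{eq:major} yields
\begin{equation}\label{eq:smooth}
 J(g^{j+1})\le\ell_j(g^{j+1})+3\theta^2\|z^{j+1}-z^j\|^2 .
\end{equation}

\emph{Step 2: linear convergence of a regularized objective.} Put $\tau=12\theta^2$ and
$J_\tau=J+\frac\tau2\|\cdot\|^2$. Note that $\tau r^2\le1/48$. The point $z^{j+1}$ minimizes over
$\mathcal B$ the $\tau$-strongly convex function
\[
 \Phi(u)=\theta\ell_j(u)+\tfrac{\theta\tau}2\|u\|^2+\tfrac{(1-\theta)\tau}2\|u-z^j\|^2 .
\]
We use \eqref{eq:smooth}, convexity, and $3\theta^2\le(1-\theta)\tau/2$. For every $u\in\mathcal B$,
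\[
 J_\tau(g^{j+1})\le(1-\theta)J_\tau(g^j)+\Phi(z^{j+1})
 \le(1-\theta)J_\tau(g^j)+\Phi(u)-\tfrac\tau2\|u-z^{j+1}\|^2 .
\]
So the energy $\mathcal E_j=J_\tau(g^j)-J_\tau(u)+\frac\tau2\|u-z^j\|^2$ satisfies
$\mathcal E_{j+1}\le(1-\theta)\mathcal E_j$. Since $\mathcal E_0\le D+2\tau r^2\le D+1$,
\begin{equation}\label{eq:gap}
 J_\tau(g^N)-\inf_{\mathcal B}J_\tau\le\theta^4(D+1).
\end{equation}

\emph{Step 3: from the value to the marginal.} Let $g=g^N$, $e=s_g-1$ and $u=-r\,\mathrm{sign}(e)$.
With $t=\tau/8$, apply \eqref{eq:gap} and \eqref{eq:major} to the point $g+t(u-g)\in\mathcal B$:
\[
 -\theta^4(D+1)\le t\ip{e}{u-g}+4t^2r^2+t\tau r^2/2 .
\]
Dividing by $t$ gives
\begin{equation}\label{eq:residual}
 r\|e\|_1\le-\ip eg+\tau(r^2+D+1).
\end{equation}

For (a), \eqref{eq:major} gives $-\ip eg\le J(0)-J(g)\le D$. Hence $r\|e\|_1\le2(D+1)$.

For (b), a kernel with $\rho(K)<\infty$ has bounded Schr\"odinger potentials $f^\star,g^\star$, that
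is, $e^{f^\star\oplus g^\star}\refm\in\Gamma(\mu,\nu)$ \citep{nutz}. By \eqref{eq:major}, $g^\star$
minimizes $J$. Since $g^\star=-\log K^*e^{f^\star}$, its oscillation is at most $r$, and after adding
a constant we have $|g^\star|\le r/2$. Then
\[
 -\ip eg=\ip e{g^\star-g}-\ip e{g^\star}\le J(g^\star)-J(g)+\tfrac r2\|e\|_1\le\tfrac r2\|e\|_1 .
\]
As $D\le r$ and $r\ge1$, \eqref{eq:residual} gives $\|e\|_1\le6\tau r=72\theta^2r$.
\end{proof}

\subsection{Lower Bounds in Total Variation}

\begin{proof}[Proof of Theorem~\ref{thm:tvlower}]
Part (a) follows from Theorem~\ref{thm:bounded}(a) and \eqref{eq:Drho}, after dilution with
$m=D/\rho_k$ if $D<\rho_k$.

For (b), we use a path with a small imbalance. Put
\[
 L=2k,\qquad \kappa=\frac{\rho}{40L^2}\le\frac1{2L},\qquad \gamma=e^{-\rho/2},\qquad \Lambda=e^{\rho/4}.
\]
The assumptions on $\rho$ and $k$ give $4\gamma\Lambda\le4/k^2\le\kappa/4$.

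\emph{The chain.} There are $L$ classes on $\Y$, with $q_j=1/L$, and $L+1$ classes on $\X$, with
\[
 p=(1-\kappa)p^\circ+\kappa\one_{\{1\}},\qquad
 p^\circ=\bigl(\tfrac1{2L},\tfrac1L,\dots,\tfrac1L,\tfrac1{2L}\bigr).
\]
Call row $i$ and column $j$ \emph{neighbors} if $i\in\{j,j+1\}$. Set $M^\circ_{ij}=1/(2p_i)$ for
neighbors and $M^\circ_{ij}=0$ otherwise, and let $M=(1-\gamma)M^\circ+\gamma$. We have
\[
 (M^{\circ*}u)_j=\frac{u_j+u_{j+1}}2,\qquad
 (M^\circ v)_i=\frac{v_{i-1}+v_i}{2(1-\kappa)}\quad(2\le i\le L),\qquad
 (M^\circ v)_{L+1}=\frac{v_L}{1-\kappa}.
\]
So $M$ is a $k$-chain. Its entries lie in $[\gamma,2L]$, and its lifts therefore satisfy
$\rho(K)\le\log(4k)+\rho/2\le\rho$.

Take the lift from Lemma~\ref{lem:hiding}, and let $G\in E_{k-1}$ be the class averages of $e^g$.
Under $\pi$, class $i$ sends its mass to class $j$ with probability $P_i(j)\propto M_{ij}q_jG_j$.
Define $P_i^\circ$ in the same way from $M^\circ$; it splits the mass among the neighbors of $i$ in
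proportion to $G$. Since $M^\circ_{ij}q_j\ge1/2$ for neighbors, $P_i$ is a mixture of $P_i^\circ$ and
another law, whose weight is at most $4\gamma\max G/G_j$ for any neighbor $j$. Hence, for every set
$T$ of columns,
\begin{equation}\label{eq:leak}
 |P_i(T)-P_i^\circ(T)|\le\kappa/4\quad\text{if $i$ has a neighbor $j$ with }G_j\ge\max G/\Lambda .
\end{equation}
Note also that if the rows have masses $p^\circ$ and split them evenly among their neighbors, then the
columns receive exactly $q$.

\emph{Case 1: $\max G\le\Lambda\min G$.} Let $T=\{k+1,\dots,L\}$, so that $q(T)=1/2$. As $G$ is
constant on $\{k,\dots,L\}$, every row with a neighbor in $T$ splits evenly under $P_i^\circ$. Each
such row has $p_i=(1-\kappa)p_i^\circ$. Since \eqref{eq:leak} applies to all rows,
\[
 \sum_ip_iP_i(T)\le(1-\kappa)q(T)+\kappa/4=q(T)-\kappa/4 .
\]

\emph{Case 2: $\max G>\Lambda\min G$.} Sort the $G_j$ in decreasing order, and cut the list at the
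first place where the ratio of consecutive values is at least $\Lambda^{1/L}$. Such a place exists.
Let $T$ be the set of columns before the cut; on $T$ we have $G_j\ge\max G/\Lambda$.

Under $P_i^\circ$, every row sends at least its even share to $T$. Some row with $p_i^\circ=1/L$ has
one neighbor in $T$ and one outside. Because $(\log\Lambda)/L\le1$, this row sends to $T$ a fraction
at least
\[
 \frac{\Lambda^{1/L}}{1+\Lambda^{1/L}}\ge\frac12+\frac{\log\Lambda}{5L}.
\]
So $\sum_ip_i^\circ P_i^\circ(T)\ge q(T)+\rho/(20L^2)=q(T)+2\kappa$. Replacing $p^\circ$ by $p$ loses
at most $\kappa$, and \eqref{eq:leak} applies to every row with a neighbor in $T$. Hence
$\sum_ip_iP_i(T)\ge q(T)+3\kappa/4$.

In both cases, $\|\pi_\Y-\nu\|_1\ge\kappa/2=\rho/(320k^2)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:complexity}]
For the upper bounds, apply Theorem~\ref{thm:momentum}(a) with $\theta=\delta/(49(D+1))$, and
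Theorem~\ref{thm:momentum}(b) with $r=\rho$ and $\theta=\min\{1/(24\rho),\sqrt{\delta/(73\rho)}\}$.

For the lower bound in (a), Theorem~\ref{thm:tvlower}(a) forces $\rho_k>D/\delta$. In (b),
Theorem~\ref{thm:bounded}(a) forces $\rho_k>\rho$, and so $k=\Omega(\rho/\log\rho)$. Now let
$k_0=\lfloor\sqrt{\rho/(320\delta)}\rfloor$, which is at most $e^{\rho/8}$. If $k_0\ge\rho/8$, then
Theorem~\ref{thm:tvlower}(b) forces $k>k_0$. Otherwise $\sqrt{\rho/\delta}=O(\rho)$, and the first
bound suffices.
\end{proof}

\end{document}
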